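# Learning Zero-Sum Linear Quadratic Games: A Contraction Proof of Last-Iterate Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-horizon zero-sum Linear Quadratic (LQ) games model both robust control and competitive reinforcement learning. Wu, Barakat, Fatkhullin and He [1] proved that a nested zeroth-order Natural Policy Gradient (NPG) algorithm for these games stays feasible, and that its last iterate is $\epsilon$-optimal after $\widetilde{\mathcal O}(\epsilon^{-2})$ sampled trajectories. Their proof combines a perturbed descent inequality, a gradient domination inequality and a separate convergence theorem for the inner loop. We give a short, self-contained proof that needs none of the three. The exact NPG step is triangular in time, and is therefore a contraction in a weighted norm. One lemma then gives feasibility, linear convergence and tolerance to errors in both loops. With a larger smoothing radius, the same proof shows that the unchanged algorithm needs only $\widetilde{\mathcal O}(\epsilon^{-3/2})$ trajectories.

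## 1. Introduction

Policy gradient methods tune a feedback controller from simulated costs, without identifying the system. For the linear quadratic regulator (LQR), their global convergence is usually proved in two steps: the cost decreases along the iterates, and the squared gradient dominates the optimality gap [3].

Zero-sum LQ games add an adversarial disturbance, which makes both steps harder. The objective is nonconvex-nonconcave. The worst-case cost can also stay bounded near the boundary of the feasible set, so a decrease in cost does not ensure feasibility. Zhang et al. [2] showed that a nested NPG method nevertheless stays feasible, a property called implicit regularization, and that it has polynomial sample complexity. Wu et al. [1] simplified the method. They proved linear convergence of the last iterate with exact gradients [1, Theorem 5.11]. Their main theorem gives a sample complexity of $\widetilde{\mathcal O}(\epsilon^{-2})$ with single-point estimates [1, Theorem 5.12].

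**Contributions.** We reprove both theorems for the same algorithm and every feasible initial gain, with no added assumption. The proof follows the gains rather than the cost. At stage $h$, the natural gradient is affine in the gain $K_h$ with a positive definite slope, and its coefficients depend only on later gains. Giving later stages geometrically larger weights turns the exact update into a contraction (Lemma 5.2). This has three consequences.

1. Banach's fixed point theorem gives the linear rate, so gradient domination is not needed.
2. A perturbed orbit of a contraction stays near the exact orbit. Feasibility thus has to be checked only for exact steps, and no descent inequality with error terms is needed.
3. The inner loop has the same form. Its analysis, which [1] imports from [2], is a second application of the lemma.

Beyond calculus and linear algebra, we use only Banach's theorem and Hoeffding's inequality.

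**Paper organization.** Section 2 credits earlier work. Sections 3 and 4 set up the game and the algorithm. Section 5 contains the proof, apart from a sampling estimate proved in Appendix A.

## 2. Related work

**Policy optimization for LQ problems.** Fazel et al. [3] introduced the gradient domination analysis of LQR. Malik et al. [4] obtained $\widetilde{\mathcal O}(\epsilon^{-2})$ samples with single-point estimates, and Hambly et al. [5] treated finite horizons. Other estimators achieve $\widetilde{\mathcal O}(\epsilon^{-1})$ for single-agent LQR [6, 7].

**Zero-sum LQ games.** Nested methods for infinite horizons were studied in [8, 9]. The monotonicity of value matrices under exact NPG steps comes from [10] and [2, Theorem 3.7]. Our Lemma 5.1 reproves it together with standard facts about the inner problem. Cui et al. [11] analyze inexact dual-loop policy iteration as a perturbed dynamical system, a viewpoint we share. Lee [12] uses monotone comparison and a local weighted estimate for a model-based single-loop method with infinite horizon. We know of no proof of the main theorem of [1] other than the original.

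**Other sources of the argument.** Receding-horizon methods exploit the dependence on later stages by solving one stage at a time [13], in [14] through a stagewise contraction. Here all stages move simultaneously, and their order matters only in the proof. Bhandari and Russo [15] derive linear rates for policy gradient in finite Markov decision processes from policy iteration arguments. Weighted block norms are a classical tool [16], recently used for local convergence of policy iteration in LQ games [17]. The second-order bias of symmetric perturbations, and its effect on zeroth-order rates, are also well known [18, 19, 20].

## 3. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. A tuple of matrices $Z=(Z_0,\dots,Z_{N-1})$ has $\|Z\|^2=\sum_h\|Z_h\|^2$. The semidefinite order $\preceq$ applies to tuples stage by stage. Subscripts index stages and superscripts index iterations. We often use that a smooth function on an open set is Lipschitz on each compact subset.

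**The game.** The state $x_h\in\mathbb R^m$ and the inputs $u_h\in\mathbb R^d$, $w_h\in\mathbb R^n$ obey
$$x_{h+1}=A_hx_h+B_hu_h+D_hw_h+\xi_h,\qquad u_h=-K_hx_h,\quad w_h=-L_hx_h,\qquad 0\le h<N.$$
The first player chooses $K=(K_h)$ to minimize, and the second chooses $L=(L_h)$ to maximize,
$$\mathcal G(K,L)=\mathbb E\Big[\sum_{h<N}\big(x_h^\top Q_hx_h+u_h^\top R^u_hu_h-w_h^\top R^w_hw_h\big)+x_N^\top Q_Nx_N\Big],$$
where $Q_h\succeq0$ and $R^u_h,R^w_h\succ0$. A Nash equilibrium is a saddle point of $\mathcal G$.

**Assumption 3.1.** The vectors $x_0,\xi_0,\dots,\xi_{N-1}$ are independent, centered and almost surely bounded. Their covariances $W_0,\dots,W_N$ are positive definite.

Put $\phi=\min_h\lambda_{\min}(W_h)$. In formulas for a single stage, we drop the index $h$ from $A,B,D,Q,R^u,R^w$.

**Stagewise reformulation.** For symmetric $X$, define
$$\mathcal T_h(K_h,L_h;X)=Q+K_h^\top R^uK_h-L_h^\top R^wL_h+(A-BK_h-DL_h)^\top X(A-BK_h-DL_h).$$
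This map is nondecreasing in $X$. The value matrices $P_h=P_h(K,L)$ and the cost are given by
$$P_N=Q_N,\qquad P_h=\mathcal T_h(K_h,L_h;P_{h+1}),\qquad \mathcal G=\sum_{h=0}^N\operatorname{Tr}(P_hW_h).\tag{3.1}$$

We complete the square once for each player. Suppose that $H_h(X):=R^w-D^\top XD\succ0$, and set
$$\widetilde X=X+XDH_h(X)^{-1}D^\top X,\qquad \bar L_h=-H_h(X)^{-1}D^\top X(A-BK_h),$$
$$\bar{\mathcal T}_h(K_h;X)=Q+K_h^\top R^uK_h+(A-BK_h)^\top\widetilde X(A-BK_h).$$
Then
$$\mathcal T_h(K_h,L_h;X)=\bar{\mathcal T}_h(K_h;X)-(L_h-\bar L_h)^\top H_h(X)(L_h-\bar L_h).\tag{3.2}$$
Thus $\bar{\mathcal T}_h$ is the maximum of $\mathcal T_h$ over $L_h$, and it too is nondecreasing in $X$. If also $X\succeq0$, set $G_h(X)=R^u+B^\top\widetilde XB\succeq R^u$ and $\bar K_h=G_h(X)^{-1}B^\top\widetilde XA$. Then
$$\bar{\mathcal T}_h(K_h;X)=\bar{\mathcal T}_h(\bar K_h;X)+(K_h-\bar K_h)^\top G_h(X)(K_h-\bar K_h).\tag{3.3}$$

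**Feasible gains.** The worst-case value matrices follow the Riccati recursion
$$\bar P_N=Q_N,\qquad \bar P_h(K)=\bar{\mathcal T}_h(K_h;\bar P_{h+1}(K)).\tag{3.4}$$
The feasible set $\mathcal K$ consists of those $K$ for which $H_h(\bar P_{h+1}(K))\succ0$ at every step. It is open. On it, $\bar P_h$ is a smooth function of $K_h,\dots,K_{N-1}$ alone, and $\bar P_h\succeq K_h^\top R^uK_h\succeq0$.

Let $L(K)$ be the tuple whose block $L_h(K)$ is $\bar L_h$ evaluated at $X=\bar P_{h+1}(K)$. By (3.2), $P(K,L(K))=\bar P(K)$. We write $\Phi(K)=\mathcal G(K,L(K))$.

**Policy gradients.** Let $\Sigma_h=\mathbb E[x_hx_h^\top]\succeq W_h\succeq\phi I$. The cost equals the expected cost before stage $h$, plus $\operatorname{Tr}(P_h\Sigma_h)$, plus $\sum_{j>h}\operatorname{Tr}(P_jW_j)$. In this expression only $P_h$ depends on $(K_h,L_h)$. Hence $\nabla_{K_h}\mathcal G=2F_h\Sigma_h$ and $\nabla_{L_h}\mathcal G=2E_h\Sigma_h$, with the natural gradients
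$$F_h=R^uK_h-B^\top P_{h+1}(A-BK_h-DL_h),\qquad E_h=-R^wL_h-D^\top P_{h+1}(A-BK_h-DL_h).$$
All of $P,\Sigma,\mathcal G,F,E$ are polynomials in $(K,L)$. Substitution gives the two identities on which the proof rests:
$$\begin{aligned}F_h(K,L(K))&=G_h(X)K_h-B^\top\widetilde XA,&&X=\bar P_{h+1}(K),\\ -E_h(K,L)&=H_h(X)L_h+D^\top X(A-BK_h),&&X=P_{h+1}(K,L).\end{aligned}\tag{3.5}$$
In both lines, $X$ depends only on the gains after stage $h$.

## 4. Nested Derivative-Free NPG Algorithm

### 4.1. Exact nested NPG algorithm

Fix $K^0\in\mathcal K$, any $L^0$, and step sizes $\tau_1,\tau_2>0$. Given $K$, the inner loop starts at $L^0$ and makes $T_{in}$ steps
$$L^{k+1}=L^k+\tau_1E(K,L^k).$$
Let $\hat L^t$ be its output for $K=K^t$. The outer loop makes $T$ steps
$$K^{t+1}=K^t-\tau_2F(K^t,\hat L^t).$$
We call $L$ *$\epsilon_1$-accurate* for $K$ if $\Phi(K)-\mathcal G(K,L)\le\epsilon_1$.

### 4.2. Derivative-free nested NPG algorithm

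To estimate $F(K,L)$ with radius $r$ and batch size $M$, draw $V^1,\dots,V^M$ uniformly from the unit sphere in the space of gains $K$, which has dimension $p=dmN$. For each $i$, record the cost $J^i$ of a trajectory under $(K+rV^i,L)$ and the states $x^i_h$ of a second trajectory under $(K,L)$. All directions and noises are drawn independently. Put
$$\widetilde\nabla=\frac{p}{Mr}\sum_iJ^iV^i,\qquad\widetilde\Sigma_h=\frac1M\sum_ix_h^i(x_h^i)^\top,\qquad\widetilde F_h=\tfrac12\widetilde\nabla_h\widetilde\Sigma_h^{-1},$$
with $\widetilde F=0$ if an inverse does not exist. The estimate $\widetilde E$ is obtained in the same way by perturbing $L$, with $p=nmN$.

Algorithms 1 and 2 of [1] are the two loops above with $\widetilde E$ and $\widetilde F$ in place of $E$ and $F$. Their sampling parameters are $(r_1,M_1)$ and $(r_2,M_2)$, so they use $2T(T_{in}M_1+M_2)$ trajectories in total. The factor $\frac12$ appears in the analysis of [1] but not in its pseudocode. It only rescales the step sizes.

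## 5. Convergence Analysis and Sample Complexity

Throughout, positive constants $c,C$ and the constants in $\mathcal O(\cdot)$ depend only on the game, the noise law, $K^0$ and $L^0$. They may change from one statement to the next.

### 5.1. Implicit regularization

Define
$$\lambda_u=\min_h\lambda_{\min}(R^u_h),\qquad\lambda_w=\tfrac12\min_h\lambda_{\min}\big(H_h(\bar P_{h+1}(K^0))\big),\qquad\gamma=\frac{\lambda_w}{\max_h\|D_h\|_{\rm op}^2},$$
with $\gamma=1$ if every $D_h$ vanishes. The set in which [1] confines the iterates is
$$\hat{\mathcal K}=\{K\in\mathcal K:\ \bar P(K)\preceq\bar P(K^0)+\gamma I\}.$$
On this set $H_h(\bar P_{h+1}(K))\succeq\lambda_wI$. This uniform bound lets us pass to limits in (3.4) one stage at a time, so $\hat{\mathcal K}$ is closed. It is bounded because $\lambda_uK_h^\top K_h\preceq\bar P_h(K)$. Hence it is compact. Let $\bar G$ be the maximum of $\|G_h(\bar P_{h+1}(K))\|_{\rm op}$ over $h$ and $K\in\hat{\mathcal K}$.

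We first show that exact steps improve the value matrices.

**Lemma 5.1** (Comparison). *Let $K\in\hat{\mathcal K}$, let $L$ be arbitrary, and let $\tau>0$.*

*(a) We have $P(K,L)\preceq\bar P(K)$, and hence $H_h(P_{h+1}(K,L))\succeq\lambda_wI$. Moreover,*
$$\Phi(K)-\mathcal G(K,L)\ge\phi\lambda_w\|L-L(K)\|^2.$$

*(b) If $\tau\le1/\bar G$, then $K'=K-\tau F(K,L(K))$ lies in $\mathcal K$ and $\bar P(K')\preceq\bar P(K)$.*

*(c) If $\tau H_h(P_{h+1}(K,L))\preceq I$ for all $h$, then $L'=L+\tau E(K,L)$ satisfies $P(K,L')\succeq P(K,L)$.*

*Proof.* Each part is a backward induction from $h=N$, where all value matrices equal $Q_N$.

(a) Let $X=\bar P_{h+1}(K)$. If $P_{h+1}(K,L)\preceq X$, then by (3.2),
$$P_h(K,L)\preceq\mathcal T_h(K_h,L_h;X)\preceq\bar P_h(K)-\lambda_w(L_h-L_h(K))^\top(L_h-L_h(K)).$$
Taking traces against $W_h$ and summing gives the cost bound.

(b) Keep the same $X$ and let $G=G_h(X)$. By (3.5), $K'_h-\bar K_h=(I-\tau G)(K_h-\bar K_h)$. Since $(I-\tau G)G(I-\tau G)\preceq G$, identity (3.3) gives $\bar{\mathcal T}_h(K_h';X)\preceq\bar P_h(K)$. If $\bar P_{h+1}(K')\preceq X$, then $H_h(\bar P_{h+1}(K'))\succeq H_h(X)\succ0$. So $\bar P_h(K')$ is defined, and
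$$\bar P_h(K')\preceq\bar{\mathcal T}_h(K'_h;X)\preceq\bar P_h(K).$$

(c) Let $X=P_{h+1}(K,L)$ and $H=H_h(X)$, which is positive definite by (a). By (3.5), $L_h'-\bar L_h=(I-\tau H)(L_h-\bar L_h)$. If $P_{h+1}(K,L')\succeq X$, then (3.2) gives in the same way
$$P_h(K,L')\succeq\mathcal T_h(K_h,L_h';X)\succeq P_h(K,L).\qquad\square$$

The next lemma is the core of the proof.

**Lemma 5.2** (Triangular contraction). *Let $S$ be a nonempty compact set of tuples, and let $\hat S$ contain every point within distance $\rho>0$ of $S$. Suppose that a map $f$ on $\hat S$ and numbers $\tau,\lambda,\Lambda>0$ satisfy:*

*(i) $Z-\tau f(Z)\in S$ for all $Z\in S$;*

*(ii) for all $Z,Z'\in\hat S$ and each $h$, there is a symmetric $\Gamma$ with $\lambda I\preceq\Gamma\preceq\tau^{-1}I$ and*
$$\|f_h(Z)-f_h(Z')-\Gamma(Z_h-Z_h')\|\le\Lambda\sum_{j>h}\|Z_j-Z'_j\|.$$

*Then $f$ has exactly one zero $Z^*$ in $S$. Put $\kappa=1+2\Lambda/\lambda$ and $\omega=\sum_{h<N}\kappa^h$, and let $0\le\eta\le\lambda\rho/(2\omega)$. Consider a finite or infinite sequence with $Z^0\in S$ such that*
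$$Z^{t+1}=Z^t-\tau(f(Z^t)+e^t),\quad\|e^t\|\le\eta,\qquad\text{whenever }Z^t\in\hat S.$$
*Then every $Z^t$ lies in $\hat S$, and*
$$\|Z^t-Z^*\|\le\omega(1-\tau\lambda/2)^t\|Z^0-Z^*\|+2\omega\eta/\lambda.\tag{5.1}$$

*Proof.* Let $\Psi(Z)=Z-\tau f(Z)$ and $q=1-\tau\lambda/2$. Define the norm $|Z|=\sum_h\kappa^h\|Z_h\|$, so that $\|Z\|\le|Z|\le\omega\|Z\|$. For $Z,Z'\in\hat S$, condition (ii) gives
$$\|\Psi_h(Z)-\Psi_h(Z')\|\le(1-\tau\lambda)\|Z_h-Z_h'\|+\tau\Lambda\sum_{j>h}\|Z_j-Z_j'\|.$$
Multiply by $\kappa^h$ and sum over $h$. Since $\Lambda\sum_{h<j}\kappa^h\le\Lambda\kappa^j/(\kappa-1)=\lambda\kappa^j/2$, we obtain
$$|\Psi(Z)-\Psi(Z')|\le q\,|Z-Z'|.$$
By (i) and Banach's theorem, $\Psi$ has a unique fixed point $Z^*$ in $S$. The exact orbit $Y^t=\Psi^t(Z^0)$ stays in $S$ and satisfies $|Y^t-Z^*|\le q^t|Z^0-Z^*|$.

We claim that $|Z^t-Y^t|\le2\omega\eta/\lambda$ for all $t$. This is clear for $t=0$. If it holds at $t$, then $Z^t$ is within $\rho$ of $S$. So $Z^t\in\hat S$, and
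$$|Z^{t+1}-Y^{t+1}|\le q\cdot2\omega\eta/\lambda+\tau\omega\eta=2\omega\eta/\lambda.$$
This proves the claim, and (5.1) follows from the triangle inequality. $\square$

For the inner loop we use the sets $S_K=\{L:\mathcal G(K,L)\ge\mathcal G(K,L^0)\}$. They are closed, and by Lemma 5.1(a) they are bounded uniformly over $K\in\hat{\mathcal K}$. Fix a closed ball $\mathcal B$ that contains every point within distance $1$ of any of them. Let $\bar H$ be the maximum of $\|H_h(P_{h+1}(K,L))\|_{\rm op}$ over $h$ and $(K,L)\in\hat{\mathcal K}\times\mathcal B$. From now on, the step sizes satisfy
$$0<\tau_1\le1/\bar H,\qquad0<\tau_2\le1/\bar G.\tag{5.2}$$

**Proposition 5.3** (Implicit regularization). *There are $\eta_0,C>0$ and $K^*\in\hat{\mathcal K}$ with $F(K^*,L(K^*))=0$ such that the following holds for $0\le\eta\le\eta_0$.*

*(a) Suppose that the outer loop uses a direction within $\eta$ of $F(K^t,L(K^t))$ whenever $K^t\in\hat{\mathcal K}$. Then every $K^t$ lies in $\hat{\mathcal K}$, and*
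$$\|K^t-K^*\|^2\le C(e^{-\tau_2\lambda_ut}+\eta^2).$$

*(b) Let $K\in\hat{\mathcal K}$, and suppose that the inner loop uses a direction within $\eta$ of $E(K,L^k)$ whenever $L^k\in\mathcal B$. Then every $L^k$ lies in $\mathcal B$, and*
$$\|L^k-L(K)\|^2\le C(e^{-\tau_1\lambda_wk}+\eta^2).$$

*Proof.* We apply Lemma 5.2 with the following data.

| | $f$ | $S$ | $\hat S$ | $\lambda$ | Condition (i) |
|---|---|---|---|---|---|
| (a) | $F(\cdot,L(\cdot))$ | $\{K\in\mathcal K:\bar P(K)\preceq\bar P(K^0)\}$ | $\hat{\mathcal K}$ | $\lambda_u$ | Lemma 5.1(b) |
| (b) | $-E(K,\cdot)$ | $S_K$ | $\mathcal B$ | $\lambda_w$ | Lemma 5.1(c) |

In (a), $S$ is a closed subset of $\hat{\mathcal K}$. It lies in the interior of $\hat{\mathcal K}$, because $\gamma>0$ and $\bar P$ is continuous on the open set $\mathcal K$. So a suitable $\rho>0$ exists. In (b), we take $\rho=1$, and $L(K)\in S_K$ is a zero of $f$ by (3.5).

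It remains to check (ii). By (3.5), in both cases
$$f_h(Z)=\Gamma_h(Z)Z_h+b_h(Z),$$
where $\Gamma_h$ and $b_h$ depend on $Z$ only through $Z_{h+1},\dots,Z_{N-1}$. The matrix $\Gamma_h$ is $G_h$ or $H_h$, so $\lambda I\preceq\Gamma_h\preceq\tau^{-1}I$ on $\hat S$. Moreover,
$$f_h(Z)-f_h(Z')-\Gamma_h(Z)(Z_h-Z_h')=(\Gamma_h(Z)-\Gamma_h(Z'))Z_h'+b_h(Z)-b_h(Z').$$
The functions $\Gamma_h,b_h$ are smooth in the later blocks, and these blocks range over a compact set. They are therefore Lipschitz in those blocks, which gives (ii). In (b) they are polynomials in $(K,L)$, so one $\Lambda$ serves all $K\in\hat{\mathcal K}$. Squaring (5.1) gives both bounds. $\square$

### 5.2. Last-iterate convergence

We now identify the limit and convert distances into costs. Put $L^*=L(K^*)$.

**Lemma 5.4** (Equilibrium and cost gaps). *The pair $(K^*,L^*)$ is the unique Nash equilibrium. For $K\in\hat{\mathcal K}$ and $L\in\mathcal B$,*
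$$\Phi(K)-\mathcal G(K^*,L^*)\le C\|K-K^*\|^2,\qquad\Phi(K)-\mathcal G(K,L)\le C\|L-L(K)\|^2.$$

*Proof.* By Lemma 5.1(a), $L^*$ is the only maximizer of $\mathcal G(K^*,\cdot)$. For the other player, let $K$ be arbitrary and $X=\bar P_{h+1}(K^*)\succeq0$. Since $F_h(K^*,L^*)=0$,
$$\mathcal T_h(K_h,L_h^*;X)=\bar P_h(K^*)+(K_h-K_h^*)^\top(R^u+B^\top XB)(K_h-K_h^*).$$
The induction of Lemma 5.1(a), with the order reversed, gives $\mathcal G(K,L^*)\ge\mathcal G(K^*,L^*)+\phi\lambda_u\|K-K^*\|^2$. So $(K^*,L^*)$ is a strict global saddle point, and hence the only saddle point.

The polynomial $\mathcal G$ has zero gradient at $(K^*,L^*)$ and zero $L$-gradient at $(K,L(K))$. Both bounds follow from Taylor's theorem on a bounded set. For the first, we also use that $L(\cdot)$ is Lipschitz on $\hat{\mathcal K}$. $\square$

**Theorem 5.5** (Deterministic setting). *Let Assumption 3.1 and (5.2) hold, and let $K^0\in\mathcal K$. There are $c,C>0$ with the following property. If $\epsilon_1\le c$ and the inner loop returns an $\epsilon_1$-accurate gain for each $K\in\hat{\mathcal K}$, then for all $t$,*
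$$K^t\in\hat{\mathcal K},\qquad\mathcal G(K^t,L(K^t))-\mathcal G(K^*,L^*)\le C(e^{-\tau_2\lambda_ut}+\epsilon_1).$$
*The exact inner loop has this accuracy once $T_{in}\ge\log(C/\epsilon_1)/(\tau_1\lambda_w)$. For fixed step sizes, a gap of $\epsilon$ is thus reached with $\epsilon_1=\Theta(\epsilon)$ and $T,T_{in}=\mathcal O(\log(1/\epsilon))$.*

*Proof.* Let $K\in\hat{\mathcal K}$, and let $L$ be $\epsilon_1$-accurate with $\epsilon_1\le1$. Lemma 5.1(a) gives $\|L-L(K)\|^2\le\epsilon_1/(\phi\lambda_w)$. All such pairs $(K,L)$ therefore lie in one bounded set $\mathcal C$. Since $F$ is a polynomial,
$$\|F(K,L)-F(K,L(K))\|\le C_1\sqrt{\epsilon_1}\tag{5.3}$$
for a constant $C_1$. Apply Proposition 5.3(a) with $\eta=C_1\sqrt{\epsilon_1}$ and Proposition 5.3(b) with $\eta=0$, and then apply Lemma 5.4. $\square$

**Theorem 5.6** (Stochastic setting). *Let Assumption 3.1 and (5.2) hold, and let $K^0\in\mathcal K$. There are $c,C>0$ such that the derivative-free algorithm satisfies the following for all $\epsilon,\epsilon_1,\delta_1,\delta_2\in(0,1)$.*

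*(a) For each $K\in\hat{\mathcal K}$, the inner loop returns an $\epsilon_1$-accurate gain with probability at least $1-\delta_1$, provided that*
$$T_{in}\ge\frac{\log(C/\epsilon_1)}{\tau_1\lambda_w},\qquad0<r_1\le c\,\epsilon_1^{1/4},\qquad M_1\ge\frac{C\log(2T_{in}/\delta_1)}{r_1^2\,\epsilon_1}.$$

*(b) Suppose that the inner loop has the accuracy guarantee of (a), with $\epsilon_1\le c\epsilon$ and $\delta_1\le\delta_2/(2T)$, and that*
$$T\ge\frac{\log(C/\epsilon)}{\tau_2\lambda_u},\qquad0<r_2\le c\,\epsilon^{1/4},\qquad M_2\ge\frac{C\log(4T/\delta_2)}{r_2^2\,\epsilon}.$$
*Then with probability at least $1-\delta_2$,*
$$K^t\in\hat{\mathcal K}\ \text{ for all }t\le T,\qquad\mathcal G(K^T,L(K^T))-\mathcal G(K^*,L^*)\le\epsilon.$$

*For fixed step sizes, the total sample complexity is $\widetilde{\mathcal O}(\epsilon^{-2})$ with $r_1,r_2=\Theta(\epsilon^{1/2})$, and $\widetilde{\mathcal O}(\epsilon^{-3/2})$ with $r_1,r_2=\Theta(\epsilon^{1/4})$.*

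*Proof.* Let $C_0$ be the product of the constants $C$ in Proposition 5.3 and Lemma 5.4. Fix $a\in(0,1)$ with $2a\le\eta_0$ and $8C_0a^2\le1$. We then take $c$ small and $C\ge\max\{2C_0,2\}$ large, depending on $a$.

(a) Condition on the past at a step with $L^k\in\mathcal B$. By Lemma A.1 on $\hat{\mathcal K}\times\mathcal B$, the estimate $\widetilde E$ is within $a\sqrt{\epsilon_1}$ of $E(K,L^k)$, except with probability $\delta_1/T_{in}$. By a union bound, with probability at least $1-\delta_1$ the hypothesis of Proposition 5.3(b) holds with $\eta=a\sqrt{\epsilon_1}$. Lemma 5.4 then bounds the gap by
$$C_0(e^{-\tau_1\lambda_wT_{in}}+a^2\epsilon_1)\le\epsilon_1.$$

(b) Condition on the past at a step with $K^t\in\hat{\mathcal K}$. Except with probability $\delta_2/(2T)$, the gain $\hat L^t$ is $\epsilon_1$-accurate, so that $(K^t,\hat L^t)\in\mathcal C$. Given such a gain, Lemma A.1 on $\mathcal C$ puts $\widetilde F$ within $a\sqrt\epsilon$ of $F(K^t,\hat L^t)$, except with probability $\delta_2/(2T)$. When both succeed, (5.3) gives
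$$\|\widetilde F-F(K^t,L(K^t))\|\le a\sqrt\epsilon+C_1\sqrt{c\epsilon}\le2a\sqrt\epsilon.$$
By a union bound, with probability at least $1-\delta_2$ the hypothesis of Proposition 5.3(a) holds with $\eta=2a\sqrt\epsilon$. All iterates then lie in $\hat{\mathcal K}$, and Lemma 5.4 bounds the final gap by
$$C_0(e^{-\tau_2\lambda_uT}+4a^2\epsilon)\le\epsilon.$$

Finally, take $\epsilon_1=c\epsilon$, $\delta_1=\delta_2/(2T)$ and the smallest admissible $T,T_{in},M_1,M_2$. Then $T$ and $T_{in}$ are logarithmic in $1/\epsilon$, and $M_i=\widetilde{\mathcal O}(r_i^{-2}\epsilon^{-1})$. Substituting into $2T(T_{in}M_1+M_2)$ gives both sample bounds. $\square$

**Remark 5.7** (Comparison with [1]). Theorem 5.5 contains [1, Theorem 5.11]. Theorem 5.6 with radii of order $\epsilon^{1/2}$ contains [1, Theorem 5.12], together with the inner-loop guarantee taken there from [2]. The exponent of $r_2$ is printed as $-1/2$ in that statement; the detailed version [1, Theorem B.3] shows that $1/2$ is meant. Our outer step size may be as large as $1/\bar G$, whereas [1] requires $\tau_2\le1/(4\bar G)$ among other conditions.

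**Remark 5.8** (Constants). Like Theorems 5.11 and 5.12 of [1], our results describe the dependence on $\epsilon$ for a fixed game. Appendix B of [1] also expresses its thresholds through suprema over compact sets, and our constants are different from those. They involve $\omega$, which can be exponential in $N$, so they may be more conservative for long horizons.

## 6. Conclusion

Over a finite horizon, an exact NPG step improves the value matrices and contracts the gains in a weighted norm. These two facts give the last-iterate guarantees of [1] for both loops. The weights rely on the existence of a last stage, so the argument does not cover stationary gains over an infinite horizon. It also leaves open the best dependence on the horizon.

## Appendix A. Concentration of the Estimates

We use Hoeffding's inequality [21] in the following form. With probability at least $1-\delta$, the average of $M$ independent random variables in $[-b,b]$ is within $b\sqrt{2\log(2/\delta)/M}$ of its mean.

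**Lemma A.1** (Estimation error). *Let Assumption 3.1 hold, and fix a bounded set of pairs $(K,L)$. There are $c,C>0$, depending also on this set, such that for every pair in it and all $\eta,\delta\in(0,1)$, the conditions*
$$0<r\le\sqrt{c\eta},\qquad M\ge\frac{C\log(2/\delta)}{r^2\eta^2}$$
*imply $\|\widetilde F-F(K,L)\|\le\eta$ with probability at least $1-\delta$. The same holds for $\widetilde E$ and $E$.*

*Proof.* Take $c\le1$, so that $r\le1$, and let $g=\mathcal G(\cdot,L)$. A uniform unit direction $V$ has the same law as $-V$, and $p\,\mathbb E[\langle Z,V\rangle V]=Z$ for every $Z$. Taylor's theorem for the polynomial $\mathcal G$ therefore gives, uniformly over the bounded set,
$$\mathbb E\widetilde\nabla=\frac p{2r}\,\mathbb E\big[(g(K+rV)-g(K-rV))V\big]=\nabla g(K)+\mathcal O(r^2).$$
The gains and noises are bounded and the horizon is finite, so all sampled states and costs are uniformly bounded. Apply Hoeffding's inequality to each entry of $\widetilde\nabla$ and $\widetilde\Sigma$, and take a union bound. With probability at least $1-\delta$,
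$$\|\widetilde\nabla-\nabla g(K)\|+\|\widetilde\Sigma-\Sigma\|=\mathcal O\Big(r^2+\frac1r\sqrt{\frac{\log(2/\delta)}M}\Big)=\mathcal O\big((c+C^{-1/2})\eta\big),$$
where the implied constant does not depend on $c$ or $C$. For small $c$ and large $C$, this gives $\widetilde\Sigma_h\succeq\frac\phi2I$. Since $F$ is bounded on the set, the identity
$$\widetilde F_h-F_h=\Big[\tfrac12\big(\widetilde\nabla_h-\nabla_{K_h}\mathcal G\big)-F_h\big(\widetilde\Sigma_h-\Sigma_h\big)\Big]\widetilde\Sigma_h^{-1}$$
then gives $\|\widetilde F-F\|=\mathcal O((c+C^{-1/2})\eta)$. This is at most $\eta$ for suitable $c$ and $C$. The proof for $\widetilde E$ is the same with $g=\mathcal G(K,\cdot)$. $\square$
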